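# Maximum Likelihood as Minimax Model Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-aware losses for model-based reinforcement learning rest on the premise that a misspecified maximum likelihood model cannot be trusted with decisions. We show that, for general-purpose model classes, the decision error is governed by how fast the likelihood is still improving, however far the model is from the truth. For every policy whose occupancy ratio can be computed within a given budget, the value error of the best simulator at that budget is at most linear in the slope of the likelihood scaling curve. The bound is tight in the slope, the coverage and the horizon. When description length is limited instead, penalized maximum likelihood evaluates and optimizes policies from polynomially many samples, with no term for model misspecification. A sequential variant attains the $n^{-1/2}$ rate. We also prove a guarantee for contrastive networks of polynomial size. None of these learners is told the policy, the reward, or a class of discriminators.

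## 1 Introduction

We consider a learner that receives logged transitions $(s_i,a_i,s_i')_{i=1}^n$ and returns a simulator, in which policies are later evaluated or optimized. The default method is maximum likelihood estimation (MLE), which minimizes

$$\ell_n(P)=-\frac1n\sum_{i=1}^n\log P(s_i'\mid s_i,a_i).\tag{1}$$

Its standard guarantees bound the value error by the square root of the KL divergence from the true dynamics (Ross & Bagnell, 2012; Dann et al., 2026). They become vacuous once the environment has a substantial feature that the model cannot predict.

For small model classes this failure is real (Joseph et al., 2013; Farahmand et al., 2017), and it is known as objective mismatch (Lambert et al., 2020). Minimax Model Learning (MML; Voloshin, Jiang & Yue, 2021) responds by training against occupancy ratios and value functions. Its user must supply classes containing these functions, and its guarantee retains the smallest minimax loss that the model class can achieve.

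The examples against MLE freeze a small class, whereas modern simulators come from general-purpose families that grow. We therefore ask: *"When a general-purpose simulator is trained by likelihood alone and remains far from the truth, what determines its decision error?"*

We show that: (1) under a compute budget, the error is bounded by the slope of the likelihood scaling curve; (2) this bound is tight, and decision-aware models can save an exponential amount of compute; (3) under a description-length penalty, model misspecification contributes no error term; and (4) for contrastive networks, polynomial size suffices.

All the upper bounds come from one observation. A simulator that misjudges a policy can use its own rollouts to raise its likelihood.

## 2 Preliminaries

The state and action spaces $\mathcal S,\mathcal A$ are finite but arbitrarily large, and $x=(s,a)$. The true kernel $P^*$ is arbitrary. Rewards lie in $[0,1]$, the initial distribution is $d_0$, the discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. We normalize values to $[0,1]$:

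$$V_\pi^P(s)=(1-\gamma)E_{\pi,P}\Big[\sum_{t\ge0}\gamma^t r(x_t)\,\Big|\,s_0=s\Big],\qquad J(\pi,P)=E_{d_0}[V_\pi^P].$$

Let $d_\pi^P$ be the normalized discounted state-action occupancy. The data are i.i.d. with $x\sim\mu$ and $s'\sim P^*(\cdot\mid x)$. A plain $E$ refers to this law. We write $\ell(P)=E[-\log P(s'\mid x)]$ and $w_\pi^P=d_\pi^P/\mu$.

For a function $h(x,y)$, put $\bar h(x)=E_{y\sim P(\cdot\mid x)}h(x,y)$. The MML loss is

$$\mathcal L(h,P)=E[\bar h(x)-h(x,s')].$$

Whenever the ratios exist, the identities underlying MML read

$$J(\pi,P)-J(\pi,P^*)=\gamma H\,\mathcal L(w_\pi^{P^*}V_\pi^P,P)=\gamma H\,\mathcal L(w_\pi^PV_\pi^{P^*},P),\tag{2}$$

where $wV$ denotes $(x,y)\mapsto w(x)V(y)$.

A *routine* is a randomized procedure. A *model* is a routine that samples a next state, and $P$ denotes both the routine and its kernel. A *coin* for a $[0,1]$-valued function $f$ is a routine that outputs a bit whose mean is $f$ at its input.

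**Assumption 1 (Composition).** Routines have nonnegative costs with the following properties.

- Running routines in sequence costs at most the sum of their costs.
- Running a routine drawn from a fixed countable mixture costs at most the average of their costs.
- Taking the AND of three bits, or selecting one of two states by a bit, costs at most $T_0$.
- Some model of cost at most $T_0$ has finite loss.

Two examples are useful. In the *circuit model*, a routine draws a Boolean circuit from a fixed distribution and evaluates it. Its cost is the expected number of gates, and $T_0=O(\log|\mathcal S|)$.

In the *query model*, a state is $(\omega,z)$, where the scene $\omega$ is an array that is passed on unchanged. A routine reads $z$ and the action freely and runs a randomized decision tree on $\omega$. Its cost is the expected number of entries read, maximized over inputs, and $T_0=0$.

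**Note.** Proofs are collected in the Appendix.

## 3 MLE for Off-Policy Evaluation (OPE)

### 3.1 Natural Derivation

**OPE Decision Problem.** A *task* consists of a policy $\pi$, a reward $r$, and a function $w$ with $0\le w\le C$, where $C\ge1$. Define

$$\mathrm{Err}(P)=|J(\pi,P)-J(\pi,P^*)|,\qquad \xi=\sum_x|w(x)\mu(x)-d_\pi^{P^*}(x)|.$$

Thus $\xi=0$ when $w$ is the true occupancy ratio. The task appears only in the analysis and is never given to the learner.

**Derivation.** We first turn a test of the model into a modification of it.

**Definition 3.1 (Retry).** Fix a test $h(x,y)\in[0,1]$ and a rate $p\in(0,1/2]$. Draw $y\sim P(\cdot\mid x)$. With probability $p$, toss a coin for $h(x,y)$, and replace $y$ by a fresh draw if the coin shows 0. Call this model $P^{h,+p}$. The model $P^{h,-p}$ replaces $y$ if the coin shows 1.

Adding the probabilities of keeping $y$ and of redrawing it gives

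$$P^{h,\pm p}(y\mid x)=P(y\mid x)\big(1\pm p(h(x,y)-\bar h(x))\big).\tag{3}$$

Let $v=\pm p(h(x,s')-\bar h(x))$, and call $G=E[v/(1+v)]$ the *gain* of the retry. Since $|v|\le1/2$,

$$\mp p\,\mathcal L(h,P)-2E[v^2]\ \le\ G\ \le\ E\log(1+v).\tag{4}$$

The right side equals $\ell(P)-\ell(P^{h,\pm p})$ whenever $\ell(P)$ is finite. Both the likelihood improvement and the extra cost are therefore first order in $p$.

By (2), the relevant test contains the model's own value function $V=V_\pi^P$. One rollout of geometric length is a coin for $V$, so no value class is needed. Writing $\bar V(x)=E_{y\sim P(\cdot\mid x)}V(y)$, we use

$$h_1(x,y)=\frac{w(x)}C V(y),\qquad h_2(x,y)=\frac{w(x)}C\bar V(x)V(y).$$

The first test detects the value error, and the second controls its variance. Taking both signs gives the *four retries* of the task at rate $p$.

**Lemma 3.1 (Simulation lemma for likelihood gains).** Let $p\le1/8$ and $\Delta\ge0$. If all four retries have gain at most $\Delta$, then

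$$\mathrm{Err}(P)\le\frac{2CH\Delta}{p}+4p+2H\xi.$$

For models $P_1,\dots,P_n$, the same bound holds for $|\frac1n\sum_tJ(\pi,P_t)-J(\pi,P^*)|$ if each of the four gains, averaged over $t$, is at most $\Delta$.

Define the *scaling curve* and its *slope* by

$$\ell^*(T)=\inf\{\ell(P):\mathrm{cost}(P)\le T\},\qquad \kappa(T)=-T\,\frac{d^+\ell^*}{dT}(T).$$

The curve is nonincreasing. It is convex because models can be mixed, so the right derivative exists for $T>T_0$.

**Assumption 2 (Affordable Task).** There are a sampler for $\pi$ and coins for $r$ and $w/C$, each of cost at most $T$.

**Theorem 3.2 (MLE & OPE).** Under Assumption 1, let $T>T_0$. Let $\widehat P$ have cost at most $T$ and loss at most $\ell^*(T)+\eta$.

(a) Every test with a coin of cost at most $mT$ satisfies

$$|\mathcal L(h,\widehat P)|\le(m+2)\kappa(T)+3\sqrt\eta.$$

(b) Every task satisfying Assumption 2 has

$$\mathrm{Err}(\widehat P)\le18\,CH^2\kappa(T)+6\sqrt{CH\eta}+2H\xi.$$

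(c) Every such task also has

$$\mathrm{Err}(\widehat P)\le6\sqrt{CH\big(\ell(\widehat P)-\ell^*(3HT)\big)}+2H\xi.$$

**Remark.** Part (a) says that, when the slope is small, MLE nearly minimizes the MML loss over all affordable discriminators at once. These may call the model and may cost more than it does.

**Remark.** The second identity in (2) gives an alternative to Assumption 2. If $w_\pi^{\widehat P}/C$ and $V_\pi^{P^*}$ have coins of cost at most $T$, then (a) with $m=3$ yields $\mathrm{Err}(\widehat P)\le CH(5\kappa(T)+3\sqrt\eta)$.

### 3.2 Interpretation and Verifiability

Take $\eta=\xi=0$ and $T\ge2T_0$. Convexity gives $\kappa(T)\le2(\ell^*(T/2)-\ell^*(T))$, so

$$\mathrm{Err}(\widehat P)\le36\,CH^2\big(\ell^*(T/2)-\ell^*(T)\big).\tag{5}$$

The value error is controlled by what the last doubling of compute gained in likelihood. This is a difference between the losses of two models. In contrast, the divergence $\ell(\widehat P)-\ell(P^*)$ involves the unknown entropy of the environment.

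Suppose that $\ell^*(T)=\ell_\infty+cT^{-\alpha}$ over some range of budgets. The usual simulation bound is of order

$$\sqrt{\ell_\infty-\ell(P^*)+cT^{-\alpha}}.$$

Theorem 3.2 gives order $T^{-\alpha}$, removing both the plateau and the square root. Part (c) is also never worse than a bound of order $\sqrt{CH\cdot\mathrm{KL}}$, since $\ell^*(3HT)\ge\ell(P^*)$.

The condition on the ratio cannot be checked in general. It holds trivially for on-policy data. For logged histories, the ratio is a product of action-probability ratios and does not involve $P^*$. Some condition of this kind is necessary.

**Proposition 3.3 (Coverage is not enough).** For all integers $m>T\ge1$, there is an environment in the query model with $w_\pi^{P^*}\le2$, with $\pi$ and $r$ of cost zero, and with $\kappa(T)\le T/m$, in which every MLE at budget $T$ has error $\gamma^2(1-T^2/m^2)/2$.

### 3.3 Comparison to Decision-Aware Model Learning

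The slope is measured in nats per transition. Equation (5) is informative only when it falls below order $1/(CH^2)$. The next result shows that this requirement is real.

**Theorem 3.4 (Tightness).** Fix integers $H,M\ge4$ and $T\ge1$, and reals $C\ge1$ and $\epsilon\in(0,1]$. In the query model there are an environment and a task, with $\xi=0$ and task routines of cost zero, such that:

(a) $\kappa(2T)\le6\epsilon/(CH^2)$ and $\ell^*(T)-\ell^*(\infty)\le\epsilon\log M/(CH)$.

(b) At every budget in $[T,HMT/8]$, an MLE exists and every MLE has error at least $\epsilon/20$.

(c) Some model of cost zero has error zero.

Thus the term $CH^2\kappa$ in Theorem 3.2 is optimal up to an absolute constant.

We can also count how long objective mismatch lasts. Let $N=\ell^*(T)-\ell^*(\infty)$ and $\eta=\xi=0$. Square Theorem 3.2(c) and sum over the budgets $T,2T,4T,\dots$. The sum telescopes, so at most

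$$36\,CHN\lceil\log_2(3H)\rceil/\epsilon^2$$

of these budgets have error above $\epsilon$. Theorem 3.4 with $\epsilon=1$ has constant error at $\lfloor\log_2M\rfloor\ge CHN$ of them. At constant accuracy, the count is therefore tight up to a factor of order $\log H$. A decision-aware model can save all these doublings.

### 3.4 Sample Complexity

We now limit the description of the model. Routines, including those that call a model as a subroutine, have lengths in nats satisfying Kraft's inequality $\sum e^{-|\cdot|}\le1$. The length $K$ of a task is the total length of its three routines and of a coin of bias $\gamma$.

**Assumption 3 (Reuse).** For a constant $c_0\ge0$, each of the four retries at rate $2^{-j}$ is a program of length at most $K+c_0+2\log j$ that calls the base model. Attaching it to a model increases the model's length by at most this amount. The uniform model $U$ has finite length and cost at most $T_0$.

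The length conditions hold in any universal prefix-free programming language, because a subroutine is written once however often it is called.

For $\lambda\ge1$, $\beta\ge0$ and $T>T_0$, define the penalized MLE

$$\widehat P\in\arg\min_P\Big\{\ell_n(P)+\frac\lambda n|P|+\beta\log\max\{1,\mathrm{cost}(P)/T\}\Big\}.\tag{6}$$

The last term is omitted when $\beta=0$. Put $K_n=K+c_0+2\log(2\log_2(2n))$.

**Theorem 3.5 (No misspecification term).** Under Assumptions 1 and 3, for every $P^*$ and $\mu$, with probability at least $1-\delta$,

$$\mathrm{Err}(\widehat P)\le6\sqrt{\frac{CH\big(|\widehat P|+2\lambda K_n+\log(1/\delta)\big)}n}+18\,CH^2\beta+2H\xi.$$

This holds simultaneously for all tasks if $\beta=0$, and for all tasks satisfying Assumption 2 if $\beta>0$. The task routines may call $\widehat P$. Moreover, $|\widehat P|\le|U|+n\log|\mathcal S|/\lambda$.

The first term has the form of a well-specified MLE bound, with the length of the selected model in place of the length of the truth. Taking $\beta=0$ and $\lambda=\sqrt n$ gives, for $\xi=0$,

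$$\mathrm{Err}(\widehat P)=\widetilde O\Big(\sqrt{CH(K+\log|\mathcal S|)}\;n^{-1/4}\Big)$$

in every environment, including those that no short program approximates.

### 3.5 Application to the Sequential Setting

Processing the logged transitions one at a time removes the dependence on the size of the model.

A *patch* $\varphi$ is a program that calls an unspecified model and halts almost surely for every such model. It maps a kernel $P$ to a kernel $\varphi(P)$. We weight all patches by their past likelihood and predict with a model that the weighted patches leave unchanged:

$$W_t(\varphi)=e^{-|\varphi|}\prod_{i<t}\varphi(P_i)(s_i'\mid x_i),\qquad P_t=\frac{\sum_\varphi W_t(\varphi)\varphi(P_t)}{\sum_\varphi W_t(\varphi)}.\tag{7}$$

The final simulator draws $t$ uniformly from $\{1,\dots,n\}$ at the start of each rollout and then runs $P_t$.

**Theorem 3.6 (Parametric rate from likelihood).** Under Assumption 3, the fixed points in (7) exist. For every $P^*$ and $\mu$, with probability at least $1-\delta$, all tasks whose routines do not call the model satisfy

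$$\Big|\frac1n\sum_{t=1}^nJ(\pi,P_t)-J(\pi,P^*)\Big|\le6\sqrt{\frac{CH\big(2K_n+\log(1/\delta)\big)}n}+2H\xi.$$

The order $\sqrt{CH/n}$ is already necessary in tabular problems. This follows from the usual two-point argument, with a rewarding state of data mass about $1/C$ and exit probability $(1\pm\epsilon)/H$.

The finite-sample bound for MML (Voloshin et al., 2021, Theorem B.1) contains a minimax residual and the joint complexity of the weight, value and model classes. Here only the description of the task remains.

## 4 Off-Policy Optimization (OPO)

**OPO Decision Problem.** Fix a reward and a comparator policy $\pi^*$. A planner returns $\widehat\pi$ with $J(\widehat\pi,\widehat P)\ge J(\pi^*,\widehat P)-\epsilon_{\rm plan}$.

**Theorem 4.1 (MLE & OPO).** Let $\widehat P$ be as in Theorem 3.2, or as in Theorem 3.5 on its high-probability event. Let $\mathcal E(\pi)$ be that theorem's error bound for an admissible task with policy $\pi$. Then

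$$J(\pi^*,P^*)-J(\widehat\pi,P^*)\le\mathcal E(\pi^*)+\mathcal E(\widehat\pi)+\epsilon_{\rm plan}.$$

**Interpretation.** The planner may be a fixed program that calls the model at each state, such as sparse sampling (Kearns et al., 2002). Its policy then contributes only the planner's code to $K$.

Suppose, as in the analysis of MML, that the true ratios of $\pi^*$ and $\widehat\pi$ lie in a finite class $\mathcal W$ bounded by $C$. Then $K$ is $O(\log|\mathcal W|)$ plus the lengths of the planner, the reward, the discount and a program indexing $\mathcal W$. Penalized MLE with $\beta=0$ and $\lambda=\sqrt n$ has regret at most $\epsilon+\epsilon_{\rm plan}$ after

$$n=\widetilde O\big(C^2H^2(K+\log|\mathcal S|)^2/\epsilon^4\big)$$

transitions, without being given $\mathcal W$.

## 5 Scenarios & Considerations

We next treat two familiar classes in which a model cannot call itself. Both results concern population losses.

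### 5.1 Latent-Variable Models

Let $\mathcal P_m$ contain all kernels $\sum_{z=1}^m e(z\mid x)q(y\mid z)$, with arbitrary encoder $e$ and decoder $q$. Here the task needs no computational restriction.

**Proposition 5.1 (One more latent bit).** For every $P\in\mathcal P_m$, every reward, and every policy with $w_\pi^{P^*}\le C$,

$$\mathrm{Err}(P)\le6\sqrt{CH\Big(\ell(P)-\inf_{P'\in\mathcal P_{2m}}\ell(P')\Big)}.$$

### 5.2 Contrastive Networks

A *network* is a feed-forward circuit with real constants and gates $+,\times,\div,\exp$ and ReLU. A network $F$ of embedding dimension $k$ maps a state $s$ to $g(s)\in\mathbb R^k$ and to $f(s,a)\in\mathbb R^k$ for every action $a$.

Let $\nu$ be the data marginal of $s'$. Given candidates $y_1,\dots,y_B$, define the softmax weights $\alpha_j\propto\exp\langle f(x),g(y_j)\rangle$. The simulator $P_F$ draws all candidates from $\nu$ and outputs $y_j$ with probability $\alpha_j$.

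Training uses the InfoNCE likelihood (van den Oord et al., 2018). It sets $y_1=s'$, draws the other candidates from $\nu$, and minimizes $\ell_{\rm NCE}(F)=E[-\log\alpha_1]$.

Fix $Z\ge1$ and a sufficiently large absolute constant $c$. Let $\mathcal F_k$ contain the networks of embedding dimension $k$ with at most $kZ+c|\mathcal A|Bk^2$ gates. Define

$$\ell_k^{\rm NCE}=\inf_{F\in\mathcal F_k}\ell_{\rm NCE}(F),\qquad \chi^2=E\big[\chi^2(P^*(\cdot\mid x)\,\|\,\nu)\big].$$

**Theorem 5.2 (Polynomial size suffices).** Let $F\in\mathcal F_k$. Suppose that $w_\pi^{P^*}\le C$, and that a network with $Z$ gates computes $\pi(a\mid s)$, $r(s,a)$ and $w_\pi^{P^*}(s,a)$ for all $a$. Then

$$\mathrm{Err}(P_F)\le H\sqrt C\Big(\sqrt{\ell_{\rm NCE}(F)-\ell^{\rm NCE}_{k+1}}+\sqrt{\chi^2/B}\Big).$$

In particular, let $B\ge4CH^2\chi^2/\epsilon^2$. For all but $8CH^2\log B/\epsilon^2$ values of $k$, every $F\in\mathcal F_k$ within $\epsilon^2/(8CH^2)$ of the optimal loss has error at most $\epsilon$ on all such tasks.

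A bound on $\chi^2$ does not make the dynamics easy to model. For example, each state-action pair may lead to its own random half of the state space. The polynomial size comes from sharing one network between $f$ and $g$. The model's value function is then an average of small heads on features that the network already computes.

## 6 Other Related Work

**Loss Minimization and Indistinguishability.** The idea that a successful test can be turned into a better predictor is well established (Trevisan et al., 2009). It also underlies targeted maximum likelihood (van der Laan & Rubin, 2006).

The closest result is that of Błasiok et al. (2024): loss-minimizing networks are multicalibrated at all but a few sizes. We borrow their telescoping argument. Together with universal adaptability (Kim et al., 2022), their result gives a one-step analogue of Theorem 5.2. Alvarez-Melis et al. (2022) and Cao & Vempala (2025) connect likelihood to indistinguishability for language models.

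In OPE the test depends on the model's own long-run behavior, as in the oracle-access tests of Dwork et al. (2021). It therefore grows with the model, and arguments for a fixed class of tests do not apply directly. Theorems 3.2 and 3.4 determine the price of this dependence.

**Model-Based RL and OPE.** Wang et al. (2025) obtain horizon-free bounds for MLE when the model class is realizable. Dann et al. (2026) analyze policy-aware simulator learning, with approximation terms for the model class. Van der Laan & Kallus (2026) evaluate a given policy from a supplied ratio class without Bellman completeness. Our guarantees concern one likelihood-trained simulator that is shared by all tasks.

**Techniques.** A retry is one round of discriminator rejection sampling (Azadi et al., 2019). The variance step adapts the total-variance argument of Azar et al. (2013). The concentration step follows Barron & Cover (1991) and Zhang (2006). The fixed point in (7) is the device used in defensive forecasting (Vovk et al., 2005) and $\Phi$-regret minimization (Gordon et al., 2008).

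## 7 Discussion and Future Work

For models that can reuse their own code, misspecification alone does not cause objective mismatch on tasks with short descriptions. A binding compute budget can cause it, and its worst-case size is of order $CH^2$ times the slope of the scaling curve. This identifies where losses such as MML have the most to offer.

Our results concern near-optimal likelihood and do not show that gradient descent reaches it. The estimators (6) and (7) are not computationally efficient, and our lower bounds are proved in the query model. We do not know whether the worst-case rate $n^{-1/4}$ for (6) is tight. Finally, Theorem 4.1 needs coverage of the planner's policy, and it would be useful to remove this requirement through pessimism.

## Appendix A: OPE

### A.1 Main Result

Let $E_d$ denote expectation with $x\sim d_\pi^{P^*}$ and $s'\sim P^*(\cdot\mid x)$. For any state function $f$, the flow equation is

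$$E_df(s)=(1-\gamma)E_{d_0}f+\gamma E_df(s').\tag{8}$$

The Bellman equation for $V=V_\pi^P$ is

$$V(s)=E_{a\sim\pi(\cdot\mid s)}[(1-\gamma)r(x)+\gamma\bar V(x)].\tag{9}$$

Substituting (9) into (8) with $f=V$, and using $E_dr=J(\pi,P^*)$, gives the first identity in (2). Exchanging $P$ and $P^*$ gives the second.

**Proof of Lemma 3.1.** Write $V'=V(s')$ and define

$$L_1=E[w(\bar V-V')],\qquad L_2=E[w\bar V(\bar V-V')],\qquad \sigma^2=E[w(V'-\bar V)^2].$$

Then $\mathcal L(h_i,P)=L_i/C$. Each of the four retries has $E[v^2]\le p^2\sigma^2/C$. Applying (4) with both signs gives

$$|L_i|\le C\Delta/p+2p\sigma^2,\qquad i=1,2.\tag{10}$$

Next use (8) with $f=V^2$, and then Jensen's inequality in (9):

$$\gamma E_d[V'^2]\le E_d[V(s)^2]\le1/H+\gamma E_d[\bar V^2].$$

For a function bounded by 1 in absolute value, replacing $E_d[\cdot]$ by $E[w\,\cdot]$ changes the expectation by at most $\xi$. Also,

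$$(V'-\bar V)^2=V'^2-\bar V^2+2\bar V(\bar V-V').$$

Together with (10), these facts give

$$\gamma\sigma^2\le1/H+\xi+2\gamma L_2\le1/H+\xi+2C\Delta/p+4p\gamma\sigma^2.$$

Since $4p\le1/2$, we obtain $\gamma\sigma^2\le2/H+2\xi+4C\Delta/p$. Equations (8) and (9) give $J(\pi,P)-J(\pi,P^*)=\gamma HE_d[\bar V-V']$. Hence

$$\mathrm{Err}(P)\le\gamma H|L_1|+H\xi\le\frac{CH\Delta}p+4p+8CH\Delta+(1+4p)H\xi.$$

The claim follows from $p\le1/8$.

For an ensemble, replace $L_1,L_2,\sigma^2$ and the gains by their averages over $t$. The signed relations above are linear in these quantities, so the same proof applies. ∎

**Choice of rate.** Suppose that the lemma applies with $\Delta=\Delta_0+9pHb$, and put $a=CH\Delta_0$. If $0<\sqrt a<1/4$, choose the power of two $p\in(\sqrt a/2,\sqrt a]$. Then $p\le1/8$ and $2a/p+4p\le6\sqrt a$. Therefore

$$\mathrm{Err}\le18CH^2b+6\sqrt{CH\Delta_0}+2H\xi.\tag{11}$$

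If $\sqrt a\ge1/4$, this holds because $\mathrm{Err}\le1$. If $a=0$, let $p\to0$.

**Proof of Theorem 3.2.** A retry makes one model call with probability $1-p$. Otherwise it makes two model calls, one coin call and one selection. If the coin costs at most $mT$, the retry costs at most $(1+(m+2)p)T$. By (4) and convexity, its gain satisfies

$$G\le\ell(\widehat P)-\ell^*\big((1+(m+2)p)T\big)\le\eta+(m+2)p\,\kappa(T).\tag{12}$$

(a) Equations (4) and (12) give $|\mathcal L|\le(m+2)\kappa+\eta/p+2p$. Take $p=\sqrt{\eta/2}$, or let $p\to0$ if $\eta=0$. If $\eta>1/2$, the claim is trivial.

(b) We construct a coin for $V(y)$. Draw $\tau$ with $\Pr(\tau=t)=(1-\gamma)\gamma^t$. Run $\pi$ in $\widehat P$ from $y$ for $\tau$ transitions, and toss the reward coin at the last state-action pair.

This is a mixture of routines that makes, on average, $H$ policy calls, $H-1$ model calls and one reward call. It costs at most $2HT$. One further model call gives a coin for $\bar V(x)$.

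The AND of independent coins for $w/C$, $\bar V$ and $V$ is a coin for $h_2$ of cost at most $(4H+3)T$. The same bound holds for $h_1$. All four retries therefore cost at most

$$(1+(4H+5)p)T\le(1+9pH)T.\tag{13}$$

By (12), we may apply (11) with $\Delta_0=\eta$ and $b=\kappa(T)$.

(c) For $p\le1/8$, the cost in (13) is at most $3HT$. Apply (11) with $\Delta_0=\ell(\widehat P)-\ell^*(3HT)$ and $b=0$. ∎

### A.2 Lower Bounds

In the query model, the budget applies to each input separately, and $(z,a)$ is free to read. Likelihood maximization thus separates over $(z,a)$.

There are finitely many decision trees without repeated queries. The feasible mixtures form a compact set on which the loss is lower semicontinuous, so an MLE exists.

**Proof of Proposition 3.3.** Let $\omega$ be uniform on $\{\pm1\}^m$, with product $\rho$, and let the actions be $\pm1$. From the initial value $z=\mathsf{start}$, action $a$ leads to $z=(1,a\rho)$. From $(1,b)$, every action leads to $(2,b\rho)$. The states $(2,b)$ are absorbing, and the reward is 1 exactly at $(2,+1)$.

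Let $\mu$ be the occupancy of the uniform policy. The target policy first plays $+1$ and then plays uniformly. Its ratio is at most 2, and its value is $\gamma^2$.

At each nonabsorbing $(z,a)$, the scene is uniform under $\mu$. A tree that leaves an entry unread predicts the successor with probability at most $1/2$. A model of cost $T$ therefore has average success probability at most $q=(1+T/m)/2$. Equality requires that it always outputs one of the two candidate successors.

Reading the whole scene with probability $T/m$, and guessing otherwise, achieves $q$ on every scene. By strict Jensen's inequality, every MLE has success probability $q$ on every scene. It is also exact at the absorbing states.

Hence $\ell^*(T)=-(1-\gamma^2)\log q$. The same formula holds at all real budgets below $m$, so $\kappa(T)\le T/m$. The value in the model is

$$\gamma^2\big(q^2+(1-q)^2\big)=\gamma^2(1+T^2/m^2)/2.\qquad∎$$

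**Proof of Theorem 3.4.**

*Construction.* Put $m=HT$. The scene is a uniformly random $M\times m$ sign array in which exactly one row $i^*$ has product $-1$. Each row is divided into $H$ blocks of $T$ entries. There is one action.

Initially, $z=\mathsf{start}$ with probability $\epsilon$, and $z=\mathsf{idle}$ otherwise. The transitions are as follows.

- From $\mathsf{start}$, move to $(i,0,+1)$. With probability $3/4$ take $i=i^*$, and otherwise take $i$ uniform.
- From $(i,t,b)$ with $t<H$, move to $(i,t+1,bb')$, where $b'$ is the product of block $t+1$ of row $i$.
- The states $(i,H,b)$, the state $\mathsf{idle}$, and an extra state $\mathsf{other}$ are absorbing.

The reward is 1 exactly at the states $(i,H,-1)$. Thus

$$J(\pi,P^*)=\epsilon\gamma^{H+1}\Big(\frac34+\frac1{4M}\Big).$$

Let $\mu$ be $d_\pi^{P^*}/C$ plus mass $1-1/C$ on states with $z=\mathsf{other}$. Then $w=C\,\mathbf 1\{z\ne\mathsf{other}\}$ has $\xi=0$, and no task routine reads the scene. The data mass of $\mathsf{start}$ is $\mu_0=\epsilon/(CH)$.

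*Search bound.* We claim that a routine of cost $T'$ outputs row $i^*$ with average probability

$$q\le\frac{1+2T'/m}{M}.\tag{14}$$

Fix a deterministic tree, and call a row *completed* once all its entries have been read. Run the tree on a null scene, drawn uniformly among arrays whose rows all have product $+1$. Let $k$ be the number of rows it completes.

Every proper subset of a row is uniform under either value of its product. Conditional on $i^*=i$, we can therefore couple the real run and the null run until the query that completes row $i$. Success requires that the null run completes row $i$ or outputs it. Averaging over $i$ gives $q\le(1+Ek)/M$.

Under this coupling, the real run completes at least $j$ rows if $i$ is the $j$th row completed in the null run. It completes $k$ rows if the null run never completes $i$. The average of these lower bounds over $i$ is at least $k/2$. So the tree reads at least $mEk/2$ entries on average. Averaging both inequalities over trees proves (14).

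*Scaling curve.* At a budget $T'\ge T$, all transitions except those from $\mathsf{start}$ can be simulated exactly, with zero loss. At $\mathsf{start}$, a uniform guess has loss $\log M$. By Jensen's inequality and (14), every model has loss there at least

$$-\tfrac34\log q+\tfrac14\log M\ \ge\ \log M-\tfrac34\log(1+2T'/m).$$

It follows that $\ell^*(T)-\ell^*(2T)\le3\mu_0/H$. Convexity gives $\kappa(2T)\le6\mu_0/H$. Also $0\le\ell^*(\infty)\le\ell^*(T)\le\mu_0\log M$. This proves (a).

*Value error.* Every MLE is exact on the support of $\mu$ away from $\mathsf{start}$. That support contains the whole path from $(i,0,+1)$, for every row and scene.

At $\mathsf{start}$, an MLE outputs only states of the form $(i,0,+1)$. Otherwise, redirecting its other outputs to a uniform row would strictly lower the loss. Its value is therefore $\epsilon\gamma^{H+1}q$.

For $T'\le mM/8$, equation (14) gives $q\le1/2$. Since $\gamma^{H+1}\ge(3/4)^5>1/5$, the error is at least $\epsilon/20$. This proves (b).

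For (c), ignore the scene, advance the counter, and set the final sign to $-1$ with probability $3/4+1/(4M)$. ∎

### A.3 Sample Complexity

**Proof of Theorem 3.5.** Kraft's inequality leaves finitely many models below any length, so (6) has a minimizer. Comparing it with $U$ gives the bound on $|\widehat P|$ and shows that $\ell_n(\widehat P)$ is finite.

Fix a model $P$, a task, a rate $p=2^{-j}$ with $j\ge3$, and one of the four retries. Let $v_i$ be the value of $v$ on the $i$th transition. Since $E[1/(1+v)]=1-G\le e^{-G}$,

$$E\exp\Big(nG-\sum_i\log(1+v_i)\Big)\le1.$$

Apply Markov's inequality and a union bound with weights $e^{-|P|-K}/(4j^2)$, which sum to at most 1. With probability at least $1-\delta$, all these choices satisfy

$$nG\le\sum_i\log(1+v_i)+|P|+K+\log(4j^2/\delta).\tag{15}$$

This includes tasks that call $P$, because the model and the task programs together determine $v$.

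Now take $P=\widehat P$. By (3), the sum in (15) is $n$ times the decrease in empirical loss under the retry. Optimality in (6), Assumption 3, and (13) at the budget $\max\{T,\mathrm{cost}(\widehat P)\}$ give

$$\sum_i\log(1+v_i)\le\lambda(K+c_0+2\log j)+9n\beta pH.$$

For $j\le\log_2(2n)$, every gain is thus at most $\Delta_0+9pH\beta$, where

$$\Delta_0=\frac{|\widehat P|+2\lambda K_n+\log(1/\delta)}n.$$

Since $CH\Delta_0\ge1/n$, the rate chosen for (11) has $j\le\log_2(2n)$. Equation (11) completes the proof. ∎

### A.4 The Sequential Setting

**Proof of Theorem 3.6.** Each output probability of a patch is a sum, over halting executions, of nonnegative monomials in the entries of $P$. It is therefore lower semicontinuous in $P$. For each input, the finitely many output probabilities sum to 1, so each is also upper semicontinuous. Thus every patch is continuous.

The weighted sum in (7) converges uniformly. It is a continuous map of the compact convex set of kernels into itself, and Brouwer's theorem gives a fixed point. Choose one by any rule that depends only on the past. The patch that always runs $U$ has positive weight, so all entries of $P_t$ are positive.

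By (7),

$$\sum_\varphi W_{t+1}(\varphi)=P_t(s_t'\mid x_t)\sum_\varphi W_t(\varphi).$$

The initial total weight is at most 1. Hence every patch satisfies

$$\sum_{t=1}^n\log\frac{\varphi(P_t)(s_t'\mid x_t)}{P_t(s_t'\mid x_t)}\le|\varphi|.\tag{16}$$

Fix a task and one of its retries at rate $2^{-j}$. Let $G_t$ be its gain at $P_t$, and let $v_t$ be the corresponding value of $v$ on transition $t$. The left side of (16) is then $\sum_t\log(1+v_t)$.

Because $P_t$ depends only on earlier transitions, $\exp\sum_{i\le t}(G_i-\log(1+v_i))$ is a supermartingale. Use Markov's inequality with weights $e^{-K}/(4j^2)$, followed by (16). With probability at least $1-\delta$, all tasks and all retries with $3\le j\le\log_2(2n)$ satisfy

$$\frac1n\sum_tG_t\le\frac{2K_n+\log(1/\delta)}n.$$

Apply the ensemble form of Lemma 3.1 and choose the rate as in (11). ∎

## Appendix B: OPO

**Proof of Theorem 4.1.** The OPE bounds hold for all admissible tasks at once, so they apply to the data-dependent policy $\widehat\pi$. As in Theorem 4.1 of Voloshin et al. (2021), split the regret into

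$$\big[J(\pi^*,P^*)-J(\pi^*,\widehat P)\big]+\big[J(\pi^*,\widehat P)-J(\widehat\pi,\widehat P)\big]+\big[J(\widehat\pi,\widehat P)-J(\widehat\pi,P^*)\big].$$

The three terms are at most $\mathcal E(\pi^*)$, $\epsilon_{\rm plan}$ and $\mathcal E(\widehat\pi)$. ∎

## Appendix C: Scenarios & Considerations

**Proof of Proposition 5.1.** We may assume that $\ell(P)$ is finite. Take $w=w_\pi^{P^*}$. Both tests have the form $h(x,y)=b(x)V(y)$ with $b\in[0,1]$. For $t=\pm p$,

$$1+t(h-\bar h)=(1-t\bar h(x))(1-V(y))+\big(1+t(b(x)-\bar h(x))\big)V(y).$$

Both coefficients are nonnegative. Each row of the retried kernel is therefore a nonnegative combination of the $2m$ measures $q(\cdot\mid z)V$ and $q(\cdot\mid z)(1-V)$. Normalizing the nonzero measures shows that the kernel belongs to $\mathcal P_{2m}$. Apply (4) and (11) with $\Delta=\ell(P)-\inf_{\mathcal P_{2m}}\ell$. ∎

**Proof of Theorem 5.2.** Write $w=w_\pi^{P^*}$ and $V=V_\pi^{P_F}$. Note that $E[w^2]\le C$.

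For a fixed list of states $Y=(Y_1,\dots,Y_B)$, define

$$V_Y(s)=\sum_a\pi(a\mid s)\left[(1-\gamma)r(s,a)+\gamma\frac{\sum_je^{\langle f(s,a),g(Y_j)\rangle}V(Y_j)}{\sum_je^{\langle f(s,a),g(Y_j)\rangle}}\right].$$

This function takes values in $[0,1]$. The Bellman equation gives $E_{Y\sim\nu^B}V_Y=V$. By linearity of $\mathcal L$, it suffices to bound $|\mathcal L(wV_Y,P_F)|$ for each fixed $Y$.

The quantities $g(Y_j)$ and $V(Y_j)$ are constants, and $F$ already computes $f(s,a)$. For any $\theta\in\mathbb R$, we can therefore append the coordinates

$$f_{k+1}(x)=\theta w(x),\qquad g_{k+1}(s)=V_Y(s)$$

using $Z+O(|\mathcal A|B(k+1))$ further gates. The resulting network $F_\theta$ belongs to $\mathcal F_{k+1}$.

Let $\Psi=\sum_j\alpha_jV_Y(y_j)$, with the softmax weights of $F$. Under the training law, in which $y_1=s'$, put $A=E[w(\Psi-V_Y(s'))]$. Hoeffding's lemma gives

$$\ell_{\rm NCE}(F_\theta)-\ell_{\rm NCE}(F)=E\Big[\log\sum_j\alpha_je^{\theta wV_Y(y_j)}-\theta wV_Y(s')\Big]\le\theta A+\frac{\theta^2C}8.$$

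Taking $\theta=-4A/C$ yields

$$A^2\le\tfrac12C\big(\ell_{\rm NCE}(F)-\ell^{\rm NCE}_{k+1}\big).$$

It remains to replace the training candidates by those of the simulator. For $x$ in the support of $\mu$, put $\rho_x=P^*(\cdot\mid x)/\nu$. Since $\Psi$ is symmetric in the candidates, the difference between its two conditional expectations is

$$E_{y_1,\dots,y_B\sim\nu}\Big[\Psi\cdot\frac1B\sum_j(\rho_x(y_j)-1)\Big].$$

By Cauchy–Schwarz, its absolute value is at most $\sqrt{\chi^2(P^*(\cdot\mid x)\|\nu)/B}$. Multiplying by $w$ and applying Cauchy–Schwarz over $x$ gives

$$|\mathcal L(wV_Y,P_F)-A|\le\sqrt{C\chi^2/B}.$$

Equation (2) now proves the first claim.

For the second claim, the sequence $\ell_k^{\rm NCE}$ is nonnegative and nonincreasing, and $\ell_0^{\rm NCE}=\log B$. At most $8CH^2\log B/\epsilon^2$ of its decrements exceed $\epsilon^2/(8CH^2)$. At every other $k$, each of the two terms in the error bound is at most $\epsilon/2$. ∎
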